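# Random Mating as Randomized Communication: Optimal Population Sizes for Crossover Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a randomly mating population must be to follow, at all times, the infinite-population dynamics of crossover on strings of length $n$. For uniform crossover over a fixed alphabet the answer is $\Theta(n)$, which improves the $O(n^2\log n)$ bound of Rabani, Rabinovich and Sinclair. In their mating scheme, $O(n^2)$ individuals suffice for every crossover rule, however slowly it mixes. This is optimal for large alphabets, and optimal up to logarithms for binary one-point crossover. In continuous time we prove uniform-in-time propagation of chaos at the optimal rate $1/m$ in the population size $m$. The previous rate was $1/\sqrt m$, and the improvement answers a question of Caputo and Parisi. Our starting point is that a pedigree is a communication graph redrawn in every round, as in the Epidemic Learning algorithm of de Vos et al.

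## 1 Introduction

In a crossover system, individuals are strings of length $n$, and a child copies some positions from one random parent and the rest from another. Population genetics and the theory of genetic algorithms describe such systems by a quadratic equation for the distribution of strings [2, 5]. This equation assumes an infinite population, whereas every simulation has a finite size $m$. For general quadratic systems, populations of polynomial size are unlikely to suffice [6, 7].

Rabani, Rabinovich and Sinclair [2] showed that crossover is an exception. After $t$ generations, the law of an individual is within total variation distance $O(n^2t/m)$ of the infinite model. At the mixing time, this calls for $m=O(n^2\log n)$ under uniform crossover and $m=O(n^3\log n)$ under one-point crossover. To our knowledge, these bounds have not been improved. In continuous time, Caputo and Parisi [3] proved an error of $O(1/\sqrt m)$ uniformly in time, and left open whether the true rate is $1/m$ [3, Remark 1.6].

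We approach both questions with an idea from decentralized learning. In Epidemic Learning (EL) [1], nodes average their vectors over a sparse random graph that is redrawn in each round. Symmetry makes the second moments of a round exactly computable. The disagreement between nodes contracts by a constant factor, and the variance added to their mean is only about $1/m$ times that disagreement.

Under uniform crossover, the expected contributions of the founders to each individual follow such an averaging process. The finite-population errors of successive generations therefore form a geometric series, and do not accumulate with $t$. The main work is to turn this second-moment information into total variation bounds on whole strings.

**Our contributions.**

- For uniform crossover on $q$ letters, the error is $O(qn/m)$ at all times and for every initial law (Theorem 1). This is optimal for fixed $q$.
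- For every crossover rule and alphabet, the error in the scheme of [2] is at most $5n^2/m$. For Wright–Fisher mating it is $O(\Lambda/m)$, where $\Lambda$ is the sum of the inverse pairwise separation probabilities (Theorem 2).
- For large alphabets, both bounds are optimal for every separating rule. Binary one-point crossover already needs a nearly quadratic population (Theorem 3).
- The optimal rate in the Caputo–Parisi theorem is $1/m$ (Corollary 1).

**Table 1.** Population size needed for a small constant error at all times. The third column evaluates the bound of [2] at the mixing time. The notation is defined in Section 2.

| Crossover | Alphabet | Matching [2] | Matching (ours) | Wright–Fisher (ours) |
|---|---|---|---|---|
| uniform | fixed | $O(n^2\log n)$ | $\Theta(n)$ | $\Theta(n)$ |
| one-point | fixed | $O(n^3\log n)$ | $O(n^2)$, $\Omega(n^2/\log^2 n)$ | $O(n^2\log n)$, $\Omega(n^2/\log^2 n)$ |
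| any separating | unrestricted | $O(n^2\log n/\min r_{ij})$ | $\Theta(n^2)$ | $\Theta(\Lambda)$ |

## 2 Crossover Dynamics

### 2.1 Problem statement

Let $n,q\ge2$. An individual is a string in $[q]^n$, and its positions are called *loci*. A *crossover rule* is a probability law $\nu$ on subsets $S\subseteq[n]$, called *masks*. For a law $p$ on strings, write $p_S$ for its marginal on $S$, and set
$$\mathcal C(p):=\sum_S\nu(S)\,p_S\otimes p_{S^c}.$$
The infinite population starts from $p_0=p$. It obeys $p_{t+1}=\mathcal C(p_t)$ in discrete time and $\dot p_t=\mathcal C(p_t)-p_t$ in continuous time.

A mask *separates* two loci if it contains exactly one of them. Let $r_{ij}$ be the probability that $S\sim\nu$ separates $i$ and $j$. The rule is *separating* if $r_{ij}>0$ for all $i\ne j$, and we then put
$$\Lambda:=\sum_{i<j}\frac1{r_{ij}}.$$
In *uniform crossover*, $S$ is a uniformly random subset. In *one-point crossover*, $S=\{1,\dots,j\}$ with $j$ uniform in $\{0,\dots,n\}$, so that $r_{ij}=|i-j|/(n+1)$ and $\Lambda=\Theta(n^2\log n)$.

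A finite population consists of $m\ge4$ individuals, and those at time $0$ are the *founders*. Unless stated otherwise, the founders are independent with law $p$. Let $f_t^{(k)}$ be the joint law of individuals $1,\dots,k$ at time $t$, and let $f_t:=f_t^{(1)}$. We study
$$\Delta:=\sup_p\,\sup_{t\ge0}\,\|f_t-p_t\|_{\rm TV}.$$
Table 1 gives the size beyond which $\Delta$ stays below a sufficiently small constant. Throughout, $c$ denotes a positive absolute constant that may change between occurrences.

### 2.2 Description of the mating schemes

**Matching** [2]. Here $m$ is even. In each generation, a uniformly random perfect matching is drawn. Each couple draws an independent mask and swaps its letters on that mask.

**Wright–Fisher.** Each of $m$ children independently picks two uniform parents, with replacement, and a mask. It copies the first parent on the mask and the second parent elsewhere.

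**Kac** [3]. Time is continuous. Each pair of individuals mates at rate $1/m$, draws a mask, and swaps its letters on that mask.

The graph of Matching is the graph of EL-Oracle [1] with one neighbor per node. Wright–Fisher needs no coordination and plays the role of EL-Local.

## 3 Theoretical Analysis

### 3.1 Accuracy of finite populations

> **Theorem 1.** Consider uniform crossover.
>
> **a)** We have $\Delta\le20(q-1)n/m$ for Matching, and $\Delta\le40(q-1)n/m$ for Wright–Fisher.
>
> **b)** For both schemes, $\Delta\ge c\min\{1,n/m\}$. If $m\ge n$ and $q\le cn/\log m$, then also $\Delta\ge c\min\{1,qn/(m\log m)\}$.

Our second result covers arbitrary rules. Write $\mu^{(j)}$ for the marginal on $j$ individuals of an exchangeable law $\mu$.

> **Theorem 2.** Let the alphabet be arbitrary.
>
> **a)** Consider Matching or Kac, with any rule $\nu$ and any exchangeable law $\mu$ of the founders. For every $p$ and every $k\le m/n$,
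> $$\sup_{t\ge0}\|f_t^{(k)}-p_t^{\otimes k}\|_{\rm TV}\le\frac{5k^2n^2}{m}+\|\mu^{(kn)}-p^{\otimes kn}\|_{\rm TV}.$$
> In particular, $\Delta\le5n^2/m$.
>
> **b)** For Wright–Fisher with a separating rule, $\Delta\le7\Lambda/m$.

> **Theorem 3.**
>
> **a)** Let $\nu$ be separating and $q\ge5m$. Then $\Delta\ge c\min\{1,n^2/m\}$ for Matching, and $\Delta\ge c\min\{1,\Lambda/m\}$ for Wright–Fisher.
>
> **b)** Consider one-point crossover with $q=2$, $n$ sufficiently large and $n\le m\le n^3$. For both schemes, $\Delta\ge c\min\{1,n^2/(m\log^2n)\}$.

Caputo and Parisi draw the founders from the *canonical tensor product* $\gamma_m(p)$. This is $p^{\otimes m}$ conditioned on all letter counts at all loci being equal to their suitably rounded means. They call $p$ *irreducible* if, at every locus, each letter occurs in some string of the support that remains in the support when this letter is replaced by a fixed reference letter. For irreducible $p$ they prove [3, (1.8)]
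$$\|\gamma_m(p)^{(j)}-p^{\otimes j}\|_{\rm TV}\le C_0(p)\,j/m.\tag{1}$$

> **Corollary 1.** Consider Kac with founders drawn from $\gamma_m(p)$, where $p$ is irreducible. Then
> $$\sup_{t\ge0}\|f_t^{(k)}-p_t^{\otimes k}\|_{\rm TV}\le\frac{5k^2n^2+C_0(p)\,kn}{m}.$$
> If $k\ge2$ and $p$ is not a point mass, the order $1/m$ is optimal.

### 3.2 Discussion and comparison to prior results

**Below the birthday bound.** The estimate of [2] bounds the probability that two ancestral lineages ever collide. When $m\ll n^2$, collisions are typical, so no argument that excludes them can give Theorem 1. We allow collisions and show that they are hard to detect from the string.

**Independence of the mixing time.** A bound that grows with $t$, combined with convergence to equilibrium, pays for the mixing time. Theorem 2(a) does not depend on $\nu$ at all. Unlike [3, Theorem 1.5], it does not require a separating rule. The proof charges errors to the at most $k(n-1)$ moments at which ancestral material is actually split.

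**The price of no coordination.** In [1], EL-Local has an extra error term because it preserves the mean only in expectation. A similar distinction appears here. Matching preserves letter counts exactly, and a pair of loci costs $1/m$. Wright–Fisher preserves them in expectation, and the pair costs $1/(mr_{ij})$. Theorem 3(a) shows that this difference is real.

## 4 Related Work

**Finite and infinite populations.** The representation of $p_t$ by a random partition of the loci is standard [2, 9]. Laws of large numbers on bounded time intervals appear in [8, 10]. Fixed-time bounds of order $1/m$ through interaction graphs are classical in kinetic theory [14]. Borghi [15] studies genetic algorithms with selection by optimal transport. To our knowledge, the necessity of a linear population goes back to [2]. We do not claim the first inequality of Theorem 1(b) as new, and prove it for completeness.

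**Convergence to equilibrium.** Caputo, Labbé and Lacoin [4] proved that $p_t$ is within $n2^{-t}$ of equilibrium, for uniform crossover on balanced bits. Their argument subtracts the linear part of a likelihood ratio, and we borrow this device. Our Lemma 2 is a Hellinger version that allows arbitrarily rare letters. Lemma 3 applies it conditionally, in order to compare two laws that may both be far from equilibrium.

**Random averaging and pedigrees.** Lemma 1 is the computation of [1, Lemma 1] applied to pedigrees. Frasca and Hendrickx [13] gave earlier bounds on the drift of randomized averaging. Ancestral weights were studied by Derrida, Manrubia and Zanette [11], and two-locus recursions in finite populations are classical [12].

## 5 Conclusions

A linear population tracks uniform crossover over a fixed alphabet at all times. With coordinated mating, a quadratic population tracks every crossover rule. Logarithmic gaps remain for binary one-point crossover and for growing alphabets under uniform crossover. Our linear bound concerns one individual in discrete time. For the Kac scheme we have determined the optimal order in $m$, but not in $n$.

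# Appendix

**Organization.** Appendix A states five lemmas and derives the upper bounds and Corollary 1. Appendix B proves the lemmas. Appendix C proves the lower bounds.

## A Proof of the Upper Bounds

### A.1 Proof steps

**Mixing in the pedigree.** Consider uniform crossover, and condition on the *pedigree*, which records the parents of every individual but not the masks. Give founder $a$ the basis vector $z_0^{(a)}=e_a\in\mathbb R^m$. Give each later individual the average of its two parents' vectors. Let $w:=z_t^{(1)}$ and $N:=2^t$. Then $Nw$ is a nonnegative integer vector with sum $N$.

> **Lemma 1.** The quantity $\mathbb E\|w\|_2^2-2^{-t}$ is at most $1/m$ for Matching and at most $2/m$ for Wright–Fisher.

**From second moments to total variation.** For a family $Y=(Y_1,\dots,Y_n)$ of laws on $[q]$, let $\Phi(Y):=Y_1\otimes\dots\otimes Y_n$.

> **Lemma 2.** Let $Y$ be random, with arbitrary dependence between its entries, and let $y=\mathbb EY$. Then
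> $$\|\mathbb E\Phi(Y)-\Phi(y)\|_{\rm TV}\le\frac52\sum_{\ell\in[n]}\sum_{x\in[q]}\mathbb E\Big(\sqrt{Y_\ell(x)}-\sqrt{y_\ell(x)}\Big)^2.$$

Let $X_1,X_2,\dots$ be independent strings with law $p$. For a nonnegative integer vector $K$ with sum $N$, define
$$Y^K_\ell(x):=\frac1N\sum_aK_a\mathbf 1\{X_a(\ell)=x\},\qquad F(K):=\mathbb E\Phi(Y^K).$$
Let $\mathbf 1_N$ be the vector of $N$ ones.

> **Lemma 3.** For every $p$ and $K$,
> $$\|F(K)-F(\mathbf 1_N)\|_{\rm TV}\le20(q-1)\,n\Big(\|K/N\|_2^2-\frac1N\Big).$$

**Lineages for an arbitrary rule.** Follow the $kn$ letters of individuals $1,\dots,k$ backwards in time, taking $k=1$ for Wright–Fisher. Each such *lineage* has a fixed locus and a current *carrier*. A mating *involves* a lineage if it produced that carrier. Under Matching and Kac, the lineage then moves to the partner exactly when its locus lies in the mask. Under Wright–Fisher, it moves to the parent selected by the mask. This process is independent of the founders, and we run it for all backward times $u\ge0$.

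We use three partitions of the lineages.

- $Q_u$ groups the lineages by carrier.
- $P_u$ starts from $Q_0$. At each mating, every involved block is replaced by its nonempty parts inside and outside the mask. Blocks never merge, so $P_u$ refines $Q_u$.
- $P^*_u$ starts from $Q_0$, and each block is split by its own independent masks. These arrive once per step, or at rate $1$ in continuous time.

For such a partition $P$, let $p^P$ be the law obtained by reading the letters of each block from an independent $p$-string. With independent founders,
$$f_t^{(k)}=\mathbb E\,p^{Q_t},\qquad p_t^{\otimes k}=\mathbb E\,p^{P^*_t}.\tag{2}$$
The first identity holds by construction. For the second, the relation $\mathcal C(p)_B=\sum_S\nu(S)\,p_{B\cap S}\otimes p_{B\setminus S}$ shows that $\mathbb E\,(p_{t-u})^{P_u^*}$ is constant in $u$.

Two lineages are *reunited* if they have the same carrier but lie in different blocks of $P_u$. For a lineage $\alpha$, let $S_1,S_2,\dots$ be the masks of the successive matings that involve it. They are independent with law $\nu$. Let $\mathcal S_\alpha$ be the $\sigma$-field generated by these masks and their times.

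> **Lemma 4.** Let $\alpha\ne\beta$ be lineages.
>
> **a)** For Matching and Kac, given $\mathcal S_\alpha$, they are reunited at time $u$ with probability at most $1/(m-1)$. Given $\mathcal S_\alpha$, the probability that $\beta$ enters the $v$-th mating of $\alpha$ in a block other than that of $\alpha$ is at most $2/(m-1)$.
>
> **b)** For Wright–Fisher, let $v$ be the last step up to $u$ at which $S_v$ separates their loci. Put $A_u=u-v+1$, or $A_u=0$ if there is no such step. Given $\mathcal S_\alpha$, they are reunited at time $u$ with probability at most $A_u/m$.

For loci $i,j$ we have $\mathbb EA_u\le1/r_{ij}$. Thus, in both discrete schemes with $k=1$,
$$\Pr(i\text{ and }j\text{ have the same carrier at time }u)\le(1-r_{ij})^u+\frac2{m\,r_{ij}}.\tag{3}$$

**Coupling the partitions.** Put $\theta=1-1/m$.

> **Lemma 5.** There are couplings under which
> $$\Pr(P_t\ne P_t^*)\le\frac{2(kn)^2}{m-1}\ \text{ for Matching},\qquad\Pr(P_t\ne P^*_{\theta t})\le\frac{4(kn)^2}{m-1}\ \text{ for Kac},$$
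> and $\Pr(P_t\ne P^*_t)\le6\Lambda/m$ for Wright–Fisher.

### A.2 Proof of Theorem 1(a)

The bits of uniform masks are independent and fair. Given the pedigree, the $n$ loci of individual 1 therefore choose their founders independently, each with law $w$. Hence $f_t=\mathbb EF(Nw)$.

In the infinite model, the pedigree is a full binary tree with $N$ independent founders, so $p_t=F(\mathbf 1_N)$. By convexity and Lemma 3,
$$\|f_t-p_t\|_{\rm TV}\le20(q-1)\,n\,\big(\mathbb E\|w\|_2^2-2^{-t}\big).$$
Lemma 1 completes the proof. ∎

### A.3 Proof of Theorem 2

The lineages reach at most $kn$ founders, and they do so independently of the founders' strings. By exchangeability, replacing $\mu$ by $p^{\otimes m}$ changes $f_t^{(k)}$ by at most $\|\mu^{(kn)}-p^{\otimes kn}\|_{\rm TV}$. By (2), it remains to bound $\Pr(Q_t\ne P_t^*)$.

The event $Q_t\ne P_t$ requires a reunited pair. By Lemma 4, its probability is at most $(kn)^2/(2(m-1))$ for Matching and Kac, and at most $\Lambda/m$ for Wright–Fisher. Together with Lemma 5, this proves the theorem for the two discrete schemes.

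For Kac, we must also compare $P^*_{\theta t}$ with $P^*_t$. They differ only if two loci $i,j$ of one sampled individual are first separated during $(\theta t,t]$. Writing $r=r_{ij}$, this has probability
$$e^{-r\theta t}-e^{-rt}\le(1-\theta)\,rt\,e^{-r\theta t}\le\frac1{e(m-1)}.$$
The total error is therefore at most $(4+\frac12+\frac1{2e})(kn)^2/(m-1)$. This is at most $5(kn)^2/m$ for $m\ge20$. For smaller $m$ the claim is trivial. ∎

### A.4 Proof of Corollary 1

The upper bound follows from Theorem 2(a) and (1), and is trivial if $kn>m$.

For optimality, choose a locus and a letter whose probability under $p$ lies in $(0,1)$. Its frequency $\rho_m$ in the population is deterministic and conserved, and converges to that probability. By exchangeability, the indicators of this letter in individuals 1 and 2 have covariance $-\rho_m(1-\rho_m)/(m-1)$ at all times. Under $p_t^{\otimes k}$ their covariance is zero.

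A covariance of two indicators changes by at most three times the total variation distance. The distance is thus at least $\rho_m(1-\rho_m)/(3(m-1))$. ∎

## B Proof of the Main Lemmas

### B.1 Proof of Lemma 1

Let $\bar z_u$ be the mean vector of generation $u$, and let $D_u=\frac1m\sum_a\mathbb E\|z_u^{(a)}-\bar z_u\|^2$. Then $\|\bar z_0\|^2=1/m$ and $D_0\le1$. By symmetry,
$$\mathbb E\|w\|^2=\mathbb E\|\bar z_t\|^2+D_t.$$

*Matching.* The mean is preserved. Each partner is uniform among the other $m-1$ individuals, and the centered vectors sum to zero. Expanding the square gives $D_{u+1}=\frac12(1-\frac1{m-1})D_u$. Hence $\mathbb E\|w\|^2\le1/m+2^{-t}$.

*Wright–Fisher.* Given generation $u$, the new vectors are independent. Each has mean $\bar z_u$ and half the empirical variance of generation $u$. Therefore
$$D_{u+1}=\tfrac12\big(1-\tfrac1m\big)D_u,\qquad\mathbb E\|\bar z_{u+1}\|^2=\mathbb E\|\bar z_u\|^2+\frac{D_u}{2m}.$$
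Since $D_u\le2^{-u}$, we obtain $\mathbb E\|\bar z_t\|^2\le2/m$. ∎

### B.2 Proof of Lemma 2

Fix $Y$. We may assume that $Y_\ell$ vanishes wherever $y_\ell$ does. Put
$$h_\ell=\sum_x\Big(\sqrt{Y_\ell(x)}-\sqrt{y_\ell(x)}\Big)^2\le2,\qquad h=\sum_\ell h_\ell.$$
Draw $\xi\sim\Phi(y)$, and write $\mathsf E$ for expectation over $\xi$. Define
$$v_\ell=\sqrt{Y_\ell(\xi_\ell)/y_\ell(\xi_\ell)}-1,\qquad u_\ell=2v_\ell+v_\ell^2,\qquad R_\ell=\prod_{j\le\ell}(1+v_j).$$
The $v_\ell$ are independent, with $\mathsf Ev_\ell^2=h_\ell$ and $\mathsf Ev_\ell=-h_\ell/2$. Since $\mathsf ER_\ell^2=1$,
$$\mathsf E(R_\ell-1)^2=2-2\prod_{j\le\ell}(1-h_j/2)\le\min\Big\{2,\sum_{j\le\ell}h_j\Big\}.\tag{4}$$

The density of $\Phi(Y)$ with respect to $\Phi(y)$ is $R_n^2$. Using $R_n-1=\sum_\ell R_{\ell-1}v_\ell$, we get
$$R_n^2-1-\sum_\ell u_\ell=(R_n-1)^2-\sum_\ell v_\ell^2+2\sum_\ell(R_{\ell-1}-1)\Big(v_\ell+\frac{h_\ell}2\Big)-\sum_\ell(R_{\ell-1}-1)h_\ell.$$
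We bound the four terms in $L^1$ using (4).

- The first two terms each have norm at most $h$.
- The sum in the third term is a martingale with second moment at most $\sum_{j<\ell}h_jh_\ell\le h^2/2$. This term contributes at most $\sqrt2h$.
- The fourth term contributes at most $\sqrt2h$.

Thus $\mathsf E|R_n^2-1-\sum_\ell u_\ell|\le(2+2\sqrt2)h\le5h$.

For fixed $\xi$, the variable $u_\ell=Y_\ell(\xi_\ell)/y_\ell(\xi_\ell)-1$ has mean zero over $Y$. Consequently
$$\|\mathbb E\Phi(Y)-\Phi(y)\|_{\rm TV}=\frac12\,\mathsf E\Big|\mathbb E\Big[R_n^2-1-\sum_\ell u_\ell\Big]\Big|\le\frac52\,\mathbb Eh.\qquad∎$$

### B.3 Proof of Lemma 3

Let $s$ be the number of indices with $K_a=1$, and put $M=N-s$ and $V=\sum_{a:K_a\ge2}K_a^2$. We may assume $M>0$. Note that
$$2M\le V\le2\sum_aK_a(K_a-1)=2(\|K\|_2^2-N).\tag{5}$$

Identify the $s$ founders of weight one in $K$ with $s$ of the founders in $\mathbf 1_N$, and condition on their strings. Then $Y^K$ and $Y^{\mathbf 1_N}$ have the same conditional mean $y$. We apply Lemma 2 conditionally to each of them.

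Fix a locus $\ell$ and a letter $x$ whose probability $\rho$ at that locus is positive. Let $G\sim\mathrm{Bin}(s,\rho)$ count its occurrences among the $s$ shared founders. For either family,
$$Y_\ell(x)=\frac{G+U}N,\qquad y_\ell(x)=\frac{G+M\rho}N,$$
where $U\ge0$ is independent of $G$ and has mean $M\rho$. In both cases, by (5),
$$\operatorname{Var}U\le V\rho(1-\rho),\qquad\mathbb E|U-M\rho|\le2M\rho(1-\rho)\le V\rho(1-\rho).$$
Let $H=(\sqrt{G+U}-\sqrt{G+M\rho})^2$. It satisfies
$$H\le\min\Big\{|U-M\rho|,\ \frac{(U-M\rho)^2}{2G+M\rho}\Big\}.\tag{6}$$

If $M\ge N/2$, the second bound in (6) gives $\mathbb EH\le V(1-\rho)/M\le2V(1-\rho)/N$.

Otherwise $s>N/2$. Use the first bound in (6) when $G=0$, and the second when $G\ge1$. This gives $\mathbb E[H\mid G]\le V\rho(1-\rho)/(G+1)$. Moreover,
$$\mathbb E\frac1{G+1}=\frac{1-(1-\rho)^{s+1}}{(s+1)\rho}\le\frac2{N\rho}.$$
So again $\mathbb EH\le2V(1-\rho)/N$.

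The corresponding term in Lemma 2 is $H/N$. At each locus, the factors $1-\rho$ sum to at most $q-1$. Hence both $F(K)$ and $F(\mathbf 1_N)$ are within $5(q-1)nV/N^2$ of $\mathbb E\Phi(y)$. The triangle inequality and (5) finish the proof. ∎

### B.4 Proof of Lemma 4

The future masks and mating times of $\alpha$ are independent of the history. The choice of partner or parents is independent of the current mask. These choices therefore remain uniform, given the history, after conditioning on $\mathcal S_\alpha$.

**a)** Whether the two lineages share a carrier can change only at a mating of $\alpha$ whose mask separates their loci. If they share a carrier before such a mating, they do not afterwards. If they do not, they share one afterwards exactly when the partner was the carrier of $\beta$.

Being reunited thus requires this choice of partner at the most recent separating mating. The index of that mating is $\mathcal S_\alpha$-measurable, so the probability is at most $1/(m-1)$.

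For the second claim, either the lineages are reunited just before the $v$-th mating, or the partner at that mating carries $\beta$. Each event has conditional probability at most $1/(m-1)$.

**b)** If $A_u=0$, the lineages are in the same block. Otherwise, they follow two distinct parent choices at step $v$, and these agree with probability $1/m$. At each later step, lineages with distinct carriers meet with probability $1/m$. A union bound over steps $v,\dots,u$ gives the claim. ∎

### B.5 Proof of Lemma 5

A *cut* is a split of a block of $P$ into two nonempty parts. A block is *crowded* at a mating if that mating also involves another block. Let $Z$ be the number of cuts of crowded blocks up to time $t$.

**Counting crowded cuts.** Order the lineages within each block by locus. Every cut makes exactly one new lineage the minimum of its block. A lineage $\alpha$ with locus $\ell\ge2$ becomes a minimum at most once, at its $\tau$-th mating, where
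$$\tau=\min\{v:\text{every }j<\ell\text{ is separated from }\ell\text{ by one of }S_1,\dots,S_v\}.$$
This index is $\mathcal S_\alpha$-measurable. For Matching and Kac, summing Lemma 4(a) over ordered pairs $(\alpha,\beta)$ gives $\mathbb EZ\le2(kn)^2/(m-1)$.

For Wright–Fisher, $\beta$ crowds this cut only if it is reunited with $\alpha$ at time $\tau-1$. By Lemma 4(b), this has probability at most $\mathbb E[A_{\tau-1};\tau<\infty]/m$.

Let $r$ be the separation probability of the two loci. Let $T_1<T_2<\cdots$ be the steps $v$ at which $S_v$ separates them, and let $J_u$ be the number of such steps up to $u$. The event $\{\tau=u+1,\ J_u=j\}$ is invariant under permutations of $S_1,\dots,S_u$. Given this event, the separating steps form a uniform $j$-subset of $[u]$, so $A_u$ has mean at most $(u+1)/(j+1)$. Since $u+1\le T_{J_u+1}$,
$$\mathbb E[A_{\tau-1};\tau<\infty]\le\mathbb E\sup_{j\ge1}\frac{T_j}j\le\frac1r+2\sqrt{\operatorname{Var}T_1}\le\frac3r.$$
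The middle inequality is Doob's $L^2$ inequality for the reverse martingale $T_j/j$. Summing over ordered pairs gives $\mathbb EZ\le6\Lambda/m$.

**Coupling in discrete time.** Condition on the history and, for Matching, on the next matching. This determines which blocks are crowded. Let $d_u$ be the sum, over the crowded blocks, of the probability that a $\nu$-mask cuts the block.

Uncrowded blocks receive independent masks, as they do in $P^*$. Under either transition, all crowded blocks remain whole with probability at least $1-d_u$. The two transitions are therefore within total variation distance $d_u$. Couple them maximally until they first differ, and run them independently afterwards. The failure probability is at most $\mathbb E\sum_{u<t}d_u=\mathbb EZ$.

**Coupling in continuous time.** Each individual mates at rate $\theta$. Each block of $P_u$ is thus cut in each possible way at the same rate as in $P^*_{\theta u}$. While the processes agree, let $P^*$ copy every mating that cuts exactly one block, and give it additional jumps at the missing rates.

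The processes separate only at an additional jump or at a mating that cuts several blocks. All blocks cut by such a mating are crowded. Each of the two kinds of event therefore has intensity at most that of $Z$, and the failure probability is at most $2\mathbb EZ$. ∎

## C Proof of the Lower Bounds

We use the following consequence of the second moment method.

**Birthday bound.** Suppose that each of $J$ events has probability in $[\frac1{4m},\frac2m]$, and that any two occur together with probability at most $6/m^2$. Then their union has probability at least
$$\frac{(J/4m)^2}{2J/m+6J^2/m^2}\ge c\min\{1,J/m\}.$$
Below, the events are indexed by distinct pairs of individuals. Each requires that the pair form a couple (Matching), or that one designated parent choice of each member agree (Wright–Fisher). The two upper bounds then hold, because $1/(m-1)\le2/m$ and $1/((m-1)(m-3))\le6/m^2$.

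### C.1 Proof of Theorem 1(b)

**Two letters.** Call the letters $\pm1$, and let $p$ be uniform on the two constant strings. Then $p_t$ converges to the uniform law on $\{\pm1\}^n$.

Given the pedigree and the founders' signs $\varepsilon_a$, the letters of individual 1 are independent with mean $\eta=\sum_aw_a\varepsilon_a$. We have $\mathbb E[\eta^2\mid w]=\|w\|^2\ge1/m$ and $\mathbb E[\eta^4\mid w]\le3\|w\|^4$. The Paley–Zygmund inequality gives $\Pr(\eta^2\ge\frac1{2m})\ge\frac1{12}$.

Let $j=\lceil(n-\sqrt n)/2\rceil$ and $d=n-2j+1$, so that $\sqrt n/2\le d\le\sqrt n+1$. Define the even function
$$g(\eta)=\Pr\big(j\le\mathrm{Bin}(n,\tfrac{1+\eta}2)\le n-j\big).$$
Differentiating the binomial tails gives
$$-g'(\eta)=n2^{-n}\binom{n-1}{j-1}(1-\eta^2)^{j-1}\big[(1+\eta)^d-(1-\eta)^d\big].$$
Hence $g$ decreases on $[0,1]$. Stirling's formula gives $2^{-n}\binom{n-1}{j-1}\ge c/\sqrt n$, and the bracket is at least $2d\eta$. For $0\le\eta\le n^{-1/2}$ we also have $(1-\eta^2)^{j-1}\ge1/2$, so $-g'(\eta)\ge cn\eta$.

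It follows that $g(0)-g(\eta)\ge c\min\{1,n\eta^2\}$. Taking expectations and letting $t\to\infty$ yields $\Delta\ge c\min\{1,n/m\}$.

**Many letters.** Let $\lambda_0=C\log m$ for a large constant $C$. Let $N=2^t$ be the largest power of two with $N^2\le n(q-1)/\lambda_0$. The hypotheses ensure that $m$ is large and that $8(q-1)\le N\le m$. Put $\lambda=n(q-1)/N^2\ge\lambda_0$.

Draw a list of $m^4$ words with independent entries. Each entry equals each of $1,\dots,q-1$ with probability $1/N$, and equals $q$ otherwise. Let $p$ pick a uniform word of the list. The *score* of a word is the number of loci at which it agrees with individual 1 on a letter other than $q$. Let $R$ be the event that some score is at least $2.4\lambda$.

Condition on the pedigree and on the founders' indices in the list, and average over the list. A word whose founders have total weight $\omega$ has a binomial score with mean $\lambda(N\omega+1-\omega)$. This mean is at most $2\lambda$ if $\omega\le1/N$, and at least $2.75\lambda$ if $\omega\ge2/N$.

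In the infinite model, the $N$ indices are distinct except with probability at most $m^{-2}$. For $C$ large, Chernoff bounds therefore give
$$\mathbb E\,p_t(R)\le2m^{-2},\qquad\mathbb E\,f_t(R)\ge\Pr\big(\max_aw_a\ge2/N\big)-m^{-2}.$$
If the $N/2$ ancestors in generation 1 are not distinct, then $\max_aw_a\ge2/N$. If they are distinct, the birthday bound shows that two of them share a parent with probability at least $c\min\{1,N^2/m\}$. Since $N^2\ge n(q-1)/(4\lambda_0)$, some list gives the claimed bound. ∎

### C.2 Proof of Theorem 3(a)

Keep only the first $n'=\min\{n,\lfloor\sqrt m\rfloor\}$ loci. Let $p$ be uniform on the $q$ constant strings, and let $R$ be the event that two of these loci carry the same letter. Let $\sigma$ be the partition into singletons, and put $y=\binom{n'}2/m\le\frac12$. Then
$$f_t(R)\ge\Pr(Q_t\ne\sigma),\qquad\limsup_{t\to\infty}p_t(R)\le\binom{n'}2\Big/q\le\frac y5.$$
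The process $Q_t$ is a finite Markov chain, so its time-averaged laws converge to a stationary law $\pi$. Thus $\Delta\ge1-\pi(\sigma)-y/5$.

Let $\kappa_{ij}$ be the probability that one step from $\sigma$ merges $i$ with $j$ and nothing else. Since $m\ge n'^2$, a union bound gives $\kappa_{ij}\ge r_{ij}/(2m)$ for Matching and $\kappa_{ij}\ge1/(2m)$ for Wright–Fisher.

In the stationary process, consider the following event for each $i<j$ and $a\ge0$. The state was $\sigma$ exactly $a+1$ steps ago, then only $i$ and $j$ merged, and their next $a$ masks did not separate them. These events are disjoint, and each excludes the current state $\sigma$. Summing their probabilities gives
$$1-\pi(\sigma)\ge\pi(\sigma)\,x,\qquad x:=\sum_{i<j\le n'}\frac{\kappa_{ij}}{r_{ij}}\ge\frac y2.$$
Hence $1-\pi(\sigma)\ge x/(1+x)\ge2y/5$, and so $\Delta\ge x/(2+2x)$.

If $n'=n$, then $x\ge\binom n2/(2m)$ for Matching and $x\ge\Lambda/(2m)$ for Wright–Fisher. If $n'<n$, then $y\ge1/8$ and $x\ge1/16$. ∎

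### C.3 Proof of Theorem 3(b)

Put $b=\lceil5\log_2n\rceil$, $B=\lfloor n/(3b)\rfloor$ and $t=\lfloor n/(20b)\rfloor$. Let $p$ repeat a uniformly random $b$-bit word periodically. Divide the loci into consecutive windows of length $b$, discarding any remainder. Keep the first $B$ windows (*left*) and the last $B$ (*right*).

For large $n$, a crossover point falls between the two groups with probability at least $1/4$. Let $R$ be the event that some left window and some right window contain the same word.

**Infinite population.** Except with probability $n^2(3/4)^t$, no block of $P^*_t$ meets both groups. Given such a partition, any left window and any right window are independent and uniform. Therefore
$$p_t(R)\le n^2(3/4)^t+B^22^{-b}\le2n^{-3}.$$

**Finite population.** Run $t-1$ backward steps. Call a window *intact* if it lies in one block of $P_{t-1}$. Each window fails to be intact with probability at most $tb/(n+1)\le1/20$.

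Let $W$ count the ordered pairs of windows, including equal ones, whose first loci have the same carrier. By (3) and $m\ge n$,
$$\mathbb EW\le2B\Big(1+2\sum_{d=1}^{n}\Big[e^{-(t-1)db/(n+1)}+\frac{2(n+1)}{mdb}\Big]\Big)\le C_1B$$
for an absolute constant $C_1$.

By Markov's inequality, with probability at least $3/5$ each group has at least $B/2$ intact windows and $W\le5C_1B$. By Cauchy–Schwarz, the intact windows of each group then have at least $B/(20C_1)$ distinct carriers. Choose $\lfloor B/(40C_1)\rfloor$ intact windows from each group, with all carriers distinct.

For each chosen left–right pair, consider the event that the last step takes both windows intact to the same founder. This event implies $R$, and it has probability at least $1/(4m)$:

- For Matching, it suffices that the carriers form a couple and that the crossover point falls between the groups.
- For Wright–Fisher, it suffices that neither window is cut and that the two selected parents agree.

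The birthday bound gives $f_t(R)\ge c\min\{1,B^2/m\}$. Since $m\le n^3$, this dominates $2n^{-3}$ for large $n$, which proves the claim. ∎
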